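\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{Exmpl}{Example}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\stp}{stp}
\DeclareMathOperator{\acl}{acl}

\title{On the Expressive Power of Graphs for Binary Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph language of Veloso and Veloso amounts to first-order logic with negation restricted to formulas with two free variables. We show that it expresses every first-order definable binary relation on each monadically stable class of models, in particular on planar and nowhere dense classes. On each monadically dependent class, negation with six free variables suffices. Conversely, on a hereditary class of finite models that is not monadically dependent, no fixed number suffices once unary predicates are allowed.
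\end{abstract}

\section{Introduction}\label{sec:intro}

We study when graphs for binary relations are as expressive as first-order logic. The answer is governed by two dividing lines from model theory: monadic stability and monadic dependence.

Relational terms express exactly what can be said with three variables~\cite{TG}. Graph calculi~\cite{CL,FVVV} escape this limit, since a picture may have any number of nodes. In the refutation calculus of Veloso and Veloso~\cite{VV}, a complemented picture may moreover label an arc of another picture. They observe that such graphs are more expressive than terms, but they do not determine by how much.

One restriction remains: an arc has two ends, so only binary relations can be complemented. Let $\cG_k$ be the set of first-order formulas built from atoms by $\land$, $\lor$, $\exists$ and by negation of formulas with at most $k$ free variables. We say that these formulas have \emph{negation arity} $k$. The graphs of~\cite{VV} correspond to $\cG_2$.

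An arbitrary formula may negate conditions on tuples of any length. Our main result shows that, on a large family of classes, these negations can be reduced to an arity that depends on neither the formula nor the class. A \emph{colour} is an additional unary predicate, and a class is \emph{hereditary} iff it is closed under submodels.

\begin{Thrm}[Expressiveness]\label{thm:main}
Consider a class $\cC$ of models for finitely many binary relation names.
\begin{enumerate}
\item If $\cC$ is monadically stable, then every first-order formula is equivalent over $\cC$ to a formula of $\cG_2$.
\item If $\cC$ is monadically dependent, then every first-order formula is equivalent over $\cC$ to a formula of $\cG_6$.
\item If $\cC$ is a hereditary class of finite models and is not monadically dependent, then, for each $k$, some first-order sentence with colours is equivalent to no sentence of $\cG_k$ over the coloured members of $\cC$.
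\end{enumerate}
\end{Thrm}

Monadically stable classes include all nowhere dense classes~\cite{AA,BDEP}, such as the planar models and the models of bounded degree or bounded tree-width. Monadically dependent classes also include those of bounded clique-width or twin-width~\cite{BKTW}. Both properties survive the addition of colours. So, for a hereditary class of finite models with colours allowed, there is a dichotomy: either negation arity $6$ suffices or no arity does, and the first case is exactly monadic dependence. In part (2), the constant $6$ cannot be replaced by $2$ (Proposition~\ref{prop:two}).

Section~\ref{sec:ideas} illustrates the ideas. Section~\ref{sec:lang} fixes the language and reduces parts (1) and (2) to a test for elementary substructures, which Section~\ref{sec:compl} establishes. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:hyp} draws a consequence for the refutation calculus with hypotheses, and Section~\ref{sec:concl} compares our results with earlier work.

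\section{Motivation: underlying ideas}\label{sec:ideas}

Two examples indicate why a few parameters can do the work of many. We use \emph{simple graph} for the graph-theoretic notion, reserving \emph{graph} for the expressions of~\cite{VV}.

\begin{Exmpl}\label{ex:count}
Consider formulas $\theta(u,v,\bar z)$ and $\rho(\bar z)$ of $\cG_2$, where $\theta$ has at most $m$ solutions $\bar z$ for each $u,v$. However long $\bar z$ is, $\theta\land\neg\rho$ is equivalent to a formula of $\cG_2$. This formula says, for some $j\le m$, that:
\begin{itemize}
\item $\theta\land\rho$ does not have $j+1$ distinct solutions;
\item it has $j$ distinct solutions, all different from $\bar z$;
\item $\bar z$ is a solution of $\theta$.
\end{itemize}
Apart from inequalities, the only new negation is the first one, whose free variables are $u$ and $v$.
\end{Exmpl}

Thus negation is available on tuples that two nodes determine up to finitely many choices. In a monadically stable structure, two independent copies of an element determine, in this sense, everything on which that element depends. Orders require a different idea.

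\begin{Exmpl}\label{ex:tree}
Consider a finite set $A$ of leaves of an unrooted tree, and a further leaf $b$ that branches off in the middle of a segment of the subtree spanned by $A$. Four members of $A$, two beyond each end, determine this segment. If we slide $b$ along it while respecting these four leaves, then we respect all of $A$.
\end{Exmpl}

A monadically dependent structure need not come with a definable tree. Indiscernible sequences will play the role of its segments, and Lemma~\ref{lem:breadth} will show that two parameters still control an end.

For the converse, we view a sentence of $\cG_k$ on $n$ elements as a constant-depth circuit. Its disjunctions and bounded conjunctions may be very numerous, but only $O(n^k)$ of their values are ever negated. We prove a lower bound on this number.

\section{Graph Language}\label{sec:lang}

This section relates graphs to formulas (in~\ref{sub:syntax}) and expressive completeness to substructures (in~\ref{sub:concepts}).

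\subsection{Syntax and semantics}\label{sub:syntax}

A \emph{model} is a non-empty set with a binary relation for each relation name. A colour can be represented by a relation consisting of loops. We need only the basic objects of~\cite{VV}, to which all of their expressions convert.
\begin{description}
\item[(L)] A \emph{basic label} is a relation name or $\overline{\mathsf T}$, for a basic slice $\mathsf T$. The label $\overline{\mathsf T}$ denotes the complement of the extension of $\mathsf T$.
\item[(S)] A \emph{basic slice} has finitely many nodes, finitely many arcs $u\,\mathrm L\,v$ with basic labels, and an input and an output node, which may coincide. Its \emph{extension} consists of the input--output pairs of the assignments that satisfy all its arcs.
\item[(G)] A \emph{basic graph} is a finite set of basic slices. Its extension is the union of theirs.
\end{description}
Our formulas may use equality, truth and falsity as atoms. Throughout, $k\ge2$.

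\begin{Lem}\label{lem:graphs}
Basic graphs and formulas $\varphi(x,y)$ of $\cG_2$ are effectively translatable into each other.
\end{Lem}
\begin{proof}
A slice is an existentially quantified conjunction of its arcs, which gives one direction. For the other, use induction on the nesting of negation. Write $\varphi$ as a disjunction of existentially quantified conjunctions of atoms and formulas $\neg\psi(u,v)$. If $\psi$ corresponds to the graph $\mathsf H$, replace $\neg\psi(u,v)$ by the arcs $u\,\overline{\mathsf T}\,v$, for $\mathsf T\in\mathsf H$. After identifying equated nodes, each disjunct is a slice.
\end{proof}

Similarly, $\cG_k$ corresponds to allowing $k$ distinguished nodes in complemented slices, as in the language of~\cite{VV2}.

\subsection{Concepts and constructions}\label{sub:concepts}

A theory is \emph{monadically stable} iff no expansion of one of its models by unary predicates has the order property. It is \emph{monadically dependent} (or monadically NIP) iff no such expansion has the independence property. A class, or a single structure, has one of these properties iff its theory does. For classes of finite models, monadic dependence is equivalent to the impossibility of obtaining all finite simple graphs by a first-order transduction~\cite{BS,BL,DMT}.

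We use two known facts about universal theories.

\begin{Fact}[{\cite[Proposition 2.5]{BL2}}]\label{fact:univ}
If a theory is monadically stable (dependent), then so is every theory in the same language that contains its universal consequences.
\end{Fact}

\begin{Fact}[{\cite{HW}; see \cite[Section 2.1]{BL2}}]\label{fact:eu}
Every model of a universal theory extends to a model $N$ of that theory with the following property. If every existential formula true in $N$ of a finite tuple $\bar c$ is true of $\bar c'$, then $\bar c$ and $\bar c'$ have the same complete type in $N$.
\end{Fact}

Call a non-empty subset $M$ of a structure $N$ \emph{$k$-rich} iff every non-empty relation, of any arity, definable in $N$ with at most $k$ parameters from $M$ contains a tuple from $M$. The Tarski--Vaught test says that a subset that is $k$-rich for all $k$ is an elementary substructure. We shall prove that one value of $k$ is enough.

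\begin{Thrm}[Test]\label{thm:test}
Consider a structure $N$ in a countable relational language.
\begin{description}
\item[(Stable)] If $N$ is monadically stable, every $2$-rich subset is an elementary substructure.
\item[(Dependent)] If $N$ is monadically dependent, every $6$-rich subset is an elementary substructure.
\end{description}
\end{Thrm}

\begin{Prop}[Transfer]\label{prop:transfer}
Theorem~\ref{thm:test} implies parts (1) and (2) of Theorem~\ref{thm:main}.
\end{Prop}
\begin{proof}
Let $k$ be $2$ or $6$, respectively. Extend the theory of $\cC$ by a defined $k$-ary symbol for each formula $\psi(y_1,\dots,y_k)$ of $\cG_k$, obtaining a theory $T$. Modulo $T$, every existential formula of the extended language is equivalent to a formula of $\cG_k$. So it suffices to show that $T$ is model complete. By Robinson's test, we must show that $M$ is existentially closed in $M'$ whenever $M\subseteq M'$ are models of $T$. Passing to an elementary extension of the pair, we may assume that $M$ is $\omega$-saturated.

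Extend $M'$ to a model $N$ of the universal consequences of $T$, as in Fact~\ref{fact:eu}. By Fact~\ref{fact:univ}, $N$ is monadically stable (dependent). We claim that $M$ is $k$-rich in $N$.

Take $\bar p\in M^k$, a finite tuple $\bar c$ from $N$, and an existential formula $\theta(\bar x,\bar y)$ true of $\bar c,\bar p$ in $N$. Some symbol $R(\bar y)$ is equivalent modulo $T$ to $\exists\bar x\,\theta$. The sentence $\forall\bar x\bar y\,(\theta\to R(\bar y))$ is universal, so it holds in $N$. Hence $R(\bar p)$ holds in $N$, thus in $M$, and $M\models\exists\bar x\,\theta(\bar x,\bar p)$. By saturation, a single tuple $\bar c'$ satisfies all these formulas $\theta(\bar x,\bar p)$ in $M$, and therefore in $N$. By the choice of $N$, the tuples $\bar c$ and $\bar c'$ have the same type over $\bar p$ in $N$. This proves the claim.

Theorem~\ref{thm:test} now gives $M\preceq N$. As $M\subseteq M'\subseteq N$, the model $M$ is existentially closed in $M'$.
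\end{proof}

\section{Expressive Completeness}\label{sec:compl}

This section proves Theorem~\ref{thm:test}. We treat the stable case (in~\ref{sub:stable}), develop a calculus of indiscernible sequences (in~\ref{sub:lines}), and apply it to the dependent case (in~\ref{sub:dep}).

Both richness and elementarity are first-order properties of the pair $(N,M)$. So we may assume that this pair is a monster model. Types, automorphisms and indiscernibility always refer to $N$ without the predicate $M$. By saturation, $k$-richness gives the following.
\begin{description}
\item[(R)] If $P\subseteq M$ and $|P|\le k$, then every small tuple has a conjugate over $P$ inside $M$.
\end{description}
By the Tarski--Vaught test, it suffices to show that $\tp(b/A)$ is finitely satisfiable in $M$, for every element $b$ and every finite $A\subseteq M$.

\subsection{Stable structures}\label{sub:stable}

Here $N$ is monadically stable and $k=2$. We write $X\perp_EY$ for forking independence over $E$, and take algebraic closures in $N^{\mathrm{eq}}$.

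\begin{Fact}[{Baldwin and Shelah \cite[Theorem 4.2.6]{BS}}]\label{fact:BS}
For sets $X,Y\subseteq N$, we have $X\perp_EY$ iff $x\perp_Ey$ for all $x\in X$ and $y\in Y$ (triviality). For elements of $N$, if $x\not\perp_Ey$ and $y\not\perp_Ez$, then $x\not\perp_Ez$ (transitivity).
\end{Fact}

The base $E$ may contain imaginaries: replace it by a model containing $E$ that is independent over $E$ from the elements concerned.

\begin{Lem}\label{lem:twobased}
Let $a,a',b$ be elements such that $\stp(a'/A)=\stp(a/A)$, $a'\perp_Aab$ and $b\not\perp_Aa$. Then $b\perp_{aa'}A$.
\end{Lem}
\begin{proof}
Put $S=\acl(A)$, $D=\acl(aa')$ and $E=S\cap D$. We first show that $A\perp_ED$.

Some automorphism $\sigma$ over $S$ swaps $a$ and $a'$. It fixes $A$ pointwise and $D$ setwise, so it fixes the global non-forking extension $q$ of $\tp(A/D)$. Let $A'$ realize the restriction of $q$ to $SD$. For each $w\in A'$, the pairs $wa$ and $wa'$ have the same type over $S$. If $w$ depended on one of $a,a'$ over $S$, it would depend on both, and transitivity would contradict $a\perp_Sa'$. By triviality, $A'\perp_SD$. So $q$ does not fork over $S$, and its canonical base lies in $S\cap D$. This gives $A\perp_ED$.

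In particular $a\perp_EA$. If also $a\perp_Eb$, triviality would give $a\perp_EAb$, whence $a\perp_Ab$. So $a\not\perp_Eb$. By transitivity, $b$ is independent over $E$ from each element of $A$, and triviality gives $ab\perp_EA$. Thus $b\perp_{Ea}A$. Together with $b\perp_{Aa}a'$, this yields $b\perp_{Ea}Aa'$. As $E\subseteq\acl(aa')$, we obtain $b\perp_{aa'}A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test} (Stable)]
Call $A\subseteq M$ \emph{good} iff, for every element $b$, the global non-forking extension of $\stp(b/A)$ is finitely satisfiable in $M$. We show that all finite subsets of $M$ are good.

Suppose $|A|\le2$. Choose a Morley sequence for each strong type of an element over $A$, and apply (R) to all of them together. An automorphism over $A$ permutes these strong types, so $M$ contains a Morley sequence of each. The global non-forking extension is the average type of this sequence. Hence $A$ is good.

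Now let $A$ be good, let $a\in M$, and fix $b$. If $b\perp_Aa$, then $\stp(b/Aa)$ and $\stp(b/A)$ have the same global non-forking extension. Otherwise, use the goodness of $A$ and saturation to find $a'\in M$ with $\stp(a'/A)=\stp(a/A)$ and $a'\perp_Aab$. Then $b\perp_{Aa}a'$, and $b\perp_{aa'}A$ by Lemma~\ref{lem:twobased}. So $\stp(b/Aa)$ and $\stp(b/aa')$ have the same global non-forking extension. Since $\{a,a'\}$ is good, so is $A\cup\{a\}$.
\end{proof}

\subsection{Lines and supports}\label{sub:lines}

From now on in this section, $N$ is monadically dependent. This assumption enters only through the following result.

\begin{Fact}[{Braunfeld and Laskowski \cite[Theorem 1.1 and corrigenda]{BL}}]\label{fact:BL}
\leavevmode
\begin{enumerate}
\item An indiscernible sequence without endpoints that is indiscernible over each element of a set is indiscernible over that set.
\item If two infinite sequences are each indiscernible over the other, then, for each element $z$, one of them is indiscernible over $z$.
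\end{enumerate}
\end{Fact}

A \emph{line} is a non-constant indiscernible sequence of elements of order type $\QQ$. A \emph{subline} is a subsequence of order type $\QQ$, and a \emph{piece} is a convex subline. We write $+$ for concatenation. A line \emph{through} $b$ is written $I=I^-+b+I^+$, with \emph{halves} $I^-$ and $I^+$. The \emph{support} of a line $I$ is
\[
\supp(I)=\{z\in N : I\text{ is not indiscernible over }z\}.
\]
It contains $I$ and the support of every subline. The following properties are immediate from Fact~\ref{fact:BL} and the definitions, and we use them freely.
\begin{description}
\item[(S1)] A line is indiscernible over $X$ iff its support avoids $X$. A piece is indiscernible over the rest of its line.
\item[(S2)] If each of two lines avoids the support of the other, then their supports are disjoint. In particular, disjoint pieces of a line have disjoint supports.
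\item[(S3)] Each element of $\supp(I)$ is in the support of a bounded piece of $I$.
\item[(S4)] If $J$ is indiscernible over $I$, then $J$ lies inside $\supp(I)$ or avoids it.
\item[(S5)] If $I$ is indiscernible over a small set $X$, each order isomorphism between sublines of $I$ extends to an automorphism over $X$.
\item[(S6)] If a line is partitioned into finitely many parts, some part contains a subline.
\end{description}

\begin{Lem}[Nesting]\label{lem:nest}
For lines $I$ and $J$, each of the following conditions implies $\supp(J)\subseteq\supp(I)$.
\begin{enumerate}
\item $J$ is indiscernible over $I$ and meets $\supp(I)$.
\item For some bounded piece $I_0$ of $I$, the line $J$ lies in $\supp(I_0)$ and is indiscernible over $I\setminus I_0$.
\end{enumerate}
\end{Lem}
\begin{proof}
By (S3) and (S4), condition (1) implies condition (2). Assume (2), and suppose $z\in\supp(J)\setminus\supp(I)$. Take an automorphism $\sigma$ that fixes $z$, maps $I$ onto itself, and maps $I_0$ to a disjoint piece $I_1$. Then $\sigma J$ lies in $\supp(I_1)$ and is indiscernible over $I\setminus I_1$.

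The line $J$ is indiscernible over $I_1$. It also avoids $\supp(I_1)$, since it lies in $\supp(I_0)$. By (S2), $\supp(J)$ avoids $\supp(I_1)$, and hence avoids $\sigma J$. Symmetrically, $\supp(\sigma J)$ avoids $J$. By (S2) again, $J$ and $\sigma J$ have disjoint supports. But both supports contain $z$.
\end{proof}

Call a line \emph{symmetric} iff it is an indiscernible set, and \emph{oriented} otherwise.

\begin{Lem}[Gaps]\label{lem:gap}
\leavevmode
\begin{enumerate}
\item If $I=I_0+X+I_1$ is an oriented line, where $I_0$ and $I_1$ are pieces, then $X\subseteq\supp(I_0+I_1)=\supp(I)$.
\item A symmetric line that is indiscernible over $A$ is an indiscernible set over $A$.
\end{enumerate}
\end{Lem}
\begin{proof}
Suppose that a line $I=I_0+X+I_1$ is indiscernible over $A$, and that $I_0+I_1$ is indiscernible over $A\cup\{x\}$ for some $x\in X$. For any $j\le n$, an increasing $n$-tuple from $I_0+I_1$ is conjugate over $A\cup\{x\}$ to one with exactly $j$ entries in $I_0$. So inserting $x$ at any place gives a tuple with the type over $A$ of the increasing $(n+1)$-tuples of $I$. Comparing adjacent places shows that this type is invariant under adjacent transpositions. Thus $I$ is an indiscernible set over $A$.

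With $A=\emptyset$, this proves the inclusion in (1). With $X=\{x\}$, it proves (2), because a symmetric line with $x$ removed is indiscernible over $x$.

For the equality in (1), let $z\in\supp(I)$. Choose a piece $J\supseteq X$ with $z\in\supp(J)$, such that $I\setminus J$ consists of an initial piece of $I_0$ and a final piece of $I_1$. Then $J$ is indiscernible over the line $I\setminus J$, and lies in its support by the inclusion just proved. Nesting gives $z\in\supp(I\setminus J)\subseteq\supp(I_0+I_1)$.
\end{proof}

\begin{Lem}[Merging]\label{lem:merge}
Let $I$ and $B$ be lines through $b$, with $B$ indiscernible over $I^+$. If $B^+$ avoids $\supp(I)$, then the reverse of $B^+$ followed by $I^+$ is a line conjugate to $I$.
\end{Lem}
\begin{proof}
Take $b_1<\dots<b_n$ in $B^+$, an increasing tuple $\bar d$ in $I^+$, and $d\in I^+$ preceding $\bar d$. The tuples
\[
(b_n,\dots,b_2,b_1,\bar d),\qquad(b_n,\dots,b_2,b,\bar d),\qquad(b_n,\dots,b_2,d,\bar d)
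\]
have the same type, because $B$ is indiscernible over $I^+$ and $I$ is indiscernible over $B^+$. By induction on $n$, this is the type of an increasing tuple from $I$.
\end{proof}

An \emph{extension} of a line $D$ is a line $J+D$, where $J$ is a piece. The next two lemmas describe the supports of the extensions of an oriented line.

\begin{Lem}[Covering]\label{lem:cover}
Let $I=I^-+b+D$ be an oriented line, indiscernible over a finite set $C$. Let $B$ be a line through $b$, indiscernible over $C\cup D$. Then $\supp(B)\subseteq\supp(K)$ for some extension $K$ of $D$ that is indiscernible over $C$.
\end{Lem}
\begin{proof}
First, some $x\in B\setminus\{b\}$ lies in $\supp(I)$. Suppose not. Then $B$ is oriented, by merging. The elements of $I^-+D$ all have the same type over $B^-+B^+$, and those of $D$ avoid $\supp(B)$. So each of the lines $I^-+D$ and $B^-+B^+$ avoids the support of the other. By (S2) their supports are disjoint. But both contain $b$, by Lemma~\ref{lem:gap}.

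Split $I^-$ into pieces $I_0+I_1$ with $x\in\supp(I_1+b+D)$. For every subline $J$ of $I_0$, Lemma~\ref{lem:gap} gives $b,x\in\supp(J+D)$. Choose disjoint pieces $B_0\ni b$ and $B_1\ni x$ of $B$. Their supports are disjoint, so by (S6) some subline $J$ of $I_0$ avoids $\supp(B_i)$ for some $i$. Then $B_i$ is indiscernible over $J+D$ and meets its support. Nesting gives $\supp(B_i)\subseteq\supp(J+D)$. Let $K$ be the image of $J+D$ under an automorphism over $C\cup D$ that maps $B_i$ onto $B$.
\end{proof}

\begin{Lem}[Breadth]\label{lem:breadth}
An oriented line $D$ does not have extensions $K_1,K_2,K_3$ and elements $w_1,w_2,w_3$ such that $w_s\in\supp(K_t)$ iff $s=t$.
\end{Lem}
\begin{proof}
Suppose it does, and write $K_t=J_t+D$. By (S2) and (S3), a sufficiently early initial piece of $J_t$ is indiscernible over $w_t$. Replace $J_t$ by this piece; by Lemma~\ref{lem:gap}, $\supp(K_t)$ does not change. Now each $J_t$ is indiscernible over $E=D\cup\{w_1,w_2,w_3\}$. By Ramsey's theorem and compactness, we may replace $J_1$ and $J_2$ by conjugates over $E$ so that each is indiscernible over $E$ and the other. Split $D$ into pieces $D_0+D_1$ with $w_t\in\supp(J_t+D_0)$ for all $t$.

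\emph{Step 1: $J_1\subseteq\supp(K_2)$ and $J_2\subseteq\supp(K_1)$.} If the first inclusion fails, then $J_1$ avoids $\supp(K_2)$, by (S4). So $J_2+D_0$ is indiscernible over $J_1+D_1$. Also $D_0\subseteq\supp(J_1+D_1)$, by Lemma~\ref{lem:gap}. Nesting gives $w_2\in\supp(J_1+D_1)\subseteq\supp(K_1)$, a contradiction. The second inclusion is symmetric.

\emph{Step 2: moving $K_3$ along $K_2$.} Split $J_2$ into pieces $J'+J''$. As $K_2$ is indiscernible over $w_3$, some automorphism $\sigma$ fixing $w_3$ maps $D_0$ onto $J'$ and $D_1$ onto $J''+D$. Put $L=\sigma(J_3+D_0)$, so that $w_3\in\supp(L)$.

The lines $L$ and $J''+D$ are disjoint pieces of $\sigma K_3$, so their supports are disjoint. The support of $J''+D$ contains $D$. It also contains $J_1$, by Step 1, because $J''+D$ is conjugate to $K_2$ over $J_1$. Hence $L$ is indiscernible over $K_1$. Moreover $L$ contains $J'$, which lies in $\supp(K_1)$ by Step 1. Nesting gives $w_3\in\supp(K_1)$, a contradiction.
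\end{proof}

\subsection{Dependent structures}\label{sub:dep}

We can now show that half of a line, together with two parameters, controls any finite set of parameters.

\begin{Prop}[Two parameters]\label{prop:key}
Let $I$ be a line through $b$, indiscernible over a finite set $A$. There is $A_0\subseteq A$, with $|A_0|\le2$, having the following property. If a line $B$ through $b$ is indiscernible over $A_0\cup I^+$, and each half of $B$ is indiscernible over $A$, then $B$ is indiscernible over $A$.
\end{Prop}
\begin{proof}
Suppose first that $I$ is oriented. Choose $A_0\subseteq A$ minimal such that every extension of $I^+$ whose support avoids $A_0$ has support avoiding $A$. For each $w\in A_0$, minimality gives an extension whose support meets $A_0$ exactly in $w$. So $|A_0|\le2$, by Lemma~\ref{lem:breadth}. Given $B$, Lemma~\ref{lem:cover} places $\supp(B)$ inside the support of an extension that is indiscernible over $A_0$. This support avoids $A$.

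Suppose now that $I$ is symmetric, and take $A_0=\emptyset$. By Lemma~\ref{lem:gap}, $I$ is an indiscernible set over $A$. Split $I^+$ into pieces $D_0+D_1$, and put $I'=D_0+b+D_1$. This line is indiscernible over $A$. Each half of $B$ is indiscernible over $I'$, so (S4) leaves two cases.

If both halves lie in $\supp(I')$, then $B\subseteq\supp(I_0)$ for some bounded piece $I_0\ni b$ of $I'$, by (S3) and (S4). As $B$ is indiscernible over $I'\setminus I_0$, nesting gives $\supp(B)\subseteq\supp(I')$, which avoids $A$.

Otherwise, reversing $B$ if necessary, we may assume that $B^+$ avoids $\supp(I')$. By merging, $B^+\cup D_1$ is an indiscernible set. Since $B$ is indiscernible over $D_1$, so is $B\cup D_1$. Arrange $\{b\}\cup D_1$ as a line $I''$, and consider the symmetric line $X=B^-+I''+B^+$. Each of its three displayed pieces is indiscernible over $A$, and therefore over $A$ together with the other two.

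Choose disjoint sublines $X_1$ and $X_2$ of $X$, each meeting each of the three pieces in a subline. Both are conjugate to $X$ over $A$, so their supports meet $A$ in the same set as $\supp(X)$ does. Since $X$ is symmetric, (S2) shows that $X_1$ and $X_2$ have disjoint supports. So $\supp(X)$ avoids $A$, and $B$ is a subline of $X$.
\end{proof}

It remains to produce lines inside $M$, which we now assume to be $6$-rich.

\begin{Lem}\label{lem:exist}
Let $P\subseteq M$ with $|P|\le6$, let $A$ be finite, and let $b\notin M$. There is a line $B$ through $b$, indiscernible over $P$, such that $B^+\subseteq M$ and each half of $B$ is indiscernible over $A$.
\end{Lem}
\begin{proof}
Let $c$ be the tuple consisting of $b$ followed by $A$. Define finite sequences of tuples as follows: $s_0=(c)$, and $s_{t+1}$ is $c$ followed by a conjugate of $s_t$ over $P$ inside $M$, as given by (R). Every non-empty final segment of $s_t$ is conjugate over $P$ to some $s_u$.

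Fix $n$ and a finite set $\Delta$ of formulas over $P$. By Ramsey's theorem, some $s_t$ has a $\Delta$-indiscernible subsequence of length $n$. Consider the final segment starting at the first term of this subsequence. It shows that some $s_u$ has such a subsequence starting with $c$, whose other terms then lie in $M$.

By saturation of $(N,M)$, there is a $P$-indiscernible sequence $(c_i)$, indexed by the non-negative rationals, with $c_0=c$ and with $c_i$ in $M$ for $i>0$. Extend it to a $P$-indiscernible sequence indexed by $\QQ$, and let $B$ consist of the first coordinates. It is non-constant because $b\notin M$, and each of its halves is indiscernible over $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test} (Dependent)]
We may assume $b\notin M$. We show, by induction on the finite set $A\subseteq M$, that some line $I$ through $b$ is indiscernible over $A$ and has $I^+\subseteq M$. The elements of $I^+$ then realize $\tp(b/A)$. Lemma~\ref{lem:exist} gives the case $A=\emptyset$.

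Given such a line $I$ for $A$, consider $a\in M$. Take $A_0$ from Proposition~\ref{prop:key}. Choose disjoint pieces $D_1,D_2,D_3$ of $I^+$ and elements $d_i\in D_i$. Apply Lemma~\ref{lem:exist} to $A$ and
\[
P=A_0\cup\{a,d_1,d_2,d_3\},
\]
obtaining a line $B$.

The three sets $\supp(D_i)$ are pairwise disjoint and do not contain $b$. By (S6), we may shrink each half of $B$ to a subline that meets at most one of them. Then $B$ avoids $\supp(D_i)$ for some $i$. So every element of $D_i$ has the same type over $B$ as $d_i$, and $d_i\notin\supp(B)$. Hence $B$ is indiscernible over $D_i$.

The line $I^-+b+D_i$ is conjugate to $I$ over $A\cup\{b\}$, so Proposition~\ref{prop:key} holds for it with the same set $A_0$. Therefore $B$ is indiscernible over $A$. It is also indiscernible over $a$, hence over $A\cup\{a\}$, and $B^+\subseteq M$.
\end{proof}

By Proposition~\ref{prop:transfer}, parts (1) and (2) of Theorem~\ref{thm:main} follow.

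\section{Lower Bounds}\label{sec:lower}

We first show that monadic dependence does not suffice for negation arity $2$ (in~\ref{sub:two}). We then prove a circuit lower bound (in~\ref{sub:circ}) and derive part (3) of Theorem~\ref{thm:main} from it (in~\ref{sub:her}).

\subsection{Negation arity two}\label{sub:two}

Consider the class of simple graphs, finite or infinite, with no induced path on four vertices. Its finite members have bounded clique-width, so it is monadically dependent by Fact~\ref{fact:univ}.

\begin{Prop}\label{prop:two}
Over this class, no sentence of $\cG_2$ expresses that, for every triangle, some vertex is adjacent to exactly one of its corners.
\end{Prop}
\begin{proof}
Partition $\QQ$ into dense sets of red and blue points. For $n=2,3$, the vertices of $H_n$ are the functions $\QQ\to\mathbb Z_n$ that vanish at all but finitely many points. Two of them are adjacent iff their first difference is at a red point. Every finite induced subgraph with at least two vertices is a join or a disjoint union of smaller ones, so $H_n$ is in the class.

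Clearly $H_2$ embeds in $H_3$. Conversely, embed the lexicographic order $\QQ\times\{0,1\}$ in $\QQ$, sending $(q,0)$ and $(q,1)$ to points coloured like $q$. Coding $0,1,2$ as $00,01,10$ then embeds $H_3$ in $H_2$.

Automorphisms of $H_n$ act transitively on the pairs of each atomic type. Indeed, a translation takes a pair of distinct vertices to $(0,g)$. Let $q$ be the first point where $g$ is non-zero. Subtract the part of $g$ after $q$ from all functions that agree with $g$ up to and including $q$. Then permute the values at $q$, and move $q$ to any point of the same colour.

So, given two pairs of the same atomic type, each in $H_2$ or $H_3$, some embedding takes the first to the second. By induction on nesting, membership of a pair in the extension of a basic slice depends only on its atomic type, in the same way in both models. By Lemma~\ref{lem:graphs}, $H_2$ and $H_3$ satisfy the same sentences of $\cG_2$.

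In $H_3$, take the functions with values $0,1,2$ at one red point and $0$ elsewhere. Every vertex is adjacent to none or to at least two corners of this triangle. In $H_2$, any triangle can be named $x,y,z$ so that $x$ first differs from $y$ and $z$ at some $q$, while $y$ and $z$ first differ at some $q'>q$. Changing $y$ at a blue point between $q$ and $q'$ gives a vertex adjacent to $x$ only.
\end{proof}

\subsection{Circuits}\label{sub:circ}

In a \emph{DNF circuit of width $\ell$}, each gate is a disjunction of any number of \emph{terms}. A term is a conjunction of at most $\ell$ inputs or earlier gates, possibly negated. We count the gates, but not the terms.

For a prime $q$, a \emph{$K$-curve} is a set $\{(t,p(t)):t\in\FF_q\}$, where $p$ is a polynomial of degree less than $K$. We identify a set $X\subseteq\FF_q^2$ with its vector of $q^2$ bits.

\begin{Thrm}[Circuits]\label{thm:circ}
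Fix positive integers $K,\ell,d$ and $0<\varepsilon<1$. For all large primes $q$, no DNF circuit of width $\ell$ and depth $d$ with at most $q^{K-\varepsilon}$ gates decides whether $X$ contains a $K$-curve.
\end{Thrm}

We use a standard consequence of the switching lemma. A function $h:\{0,1\}^n\to\{0,1\}$ is \emph{$c$-simple} iff an ordinary circuit of unbounded fan-in, depth at most $c$ and size at most $n^c$ computes it.

\begin{Fact}[\cite{Aj,FSS,Ha}]\label{fact:switch}
For all $c$ and $\gamma>0$ there is $t$ such that the following holds for large $n$ and $c$-simple $h$. Leave each coordinate free independently with probability $n^{-\gamma}$, and fix the others uniformly at random. Then the restricted function depends on more than $t$ coordinates with probability at most $n^{-c}$.
\end{Fact}

Let $U^r_h(x)$ be the set of coordinates $i$ such that flipping $i$ changes $h$ at some point within Hamming distance $r$ of $x$.

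\begin{Lem}\label{lem:local}
Fix $c$, $r$ and $0<\delta\le1$. For large $n$, $c$-simple $h$ and uniformly random $x$, we have $|U_h^r(x)|>n^\delta$ with probability at most $n^{1-c}$.
\end{Lem}
\begin{proof}
Put $\gamma=\delta/(2(r+1)^2)$, and take $t$ from Fact~\ref{fact:switch}. Generate the restriction by choosing $x$ and then, independently, the free coordinates. Fix $x$ with $|U_h^r(x)|>n^\delta$.

Each $i\in U_h^r(x)$ has a witness $W_i\ni i$, of size at most $r+1$, such that the restricted function depends on $i$ whenever all of $W_i$ is free. At least $n^\delta/(r+1)$ witnesses are distinct. By the Erd\H os--Rado sunflower lemma, $\Omega(n^{\delta/(r+1)})$ of them form a sunflower. Its core and its petals are free independently, each with probability at least $n^{-\delta/(2(r+1))}$. So, for large $n$, more than $t$ witnesses are free with probability at least $1/n$. Fact~\ref{fact:switch} now gives the bound.
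\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circ}]
Suppose that such a circuit exists. It has polynomially many distinct terms; order those of each gate. For a gate $g$ and an input $y$, let $F_g(y)$ be the position of the first true term of $g$, or $0$ if there is none. Each of the $O(\log q)$ bits of $F_g$ is $c$-simple, for a constant $c$ that we may take as large as we wish. Put $r=K(\ell+1)$, and let $U_g(x)$ be the union of the sets $U_h^r(x)$ over these bits $h$.

By Lemma~\ref{lem:local} and a union bound, almost all $x$ satisfy $|U_g(x)|\le q^{\varepsilon/(2K)}$ for every gate $g$. Also, almost all $x$ have at least $K$ zeros on every $K$-curve. Fix $x$ with both properties, and write $U_g$ for $U_g(x)$.

A random $K$-curve contains $K$ given distinct points with probability at most $q^{-K}$. So it meets $U_g$ in $K$ or more points with probability at most $q^{\varepsilon/2-K}$. Hence there is a $K$-curve $S$ such that $V_g=S\cap U_g$ has fewer than $K$ points for every $g$. Let $Q$ be the set of inputs that agree with $x$ outside $S$.

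We claim that, on $Q$, each gate $g$ depends only on the coordinates in $V_g$. Assume this for the earlier gates. Then each term $\tau$ of $g$ depends, on $Q$, only on a set $W_\tau\subseteq S$ of at most $\ell K$ coordinates. Given $y\in Q$, let $y'$ agree with $y$ on $V_g$ and with $x$ elsewhere. Let $y^\tau$ agree with $y$ on $V_g\cup W_\tau$ and with $x$ elsewhere.

We can pass from $y'$ to $y^\tau$ by flipping coordinates outside $U_g$, staying within distance $r$ of $x$. So $F_g(y^\tau)=F_g(y')$. Moreover, $\tau$ has the same value at $y^\tau$ as at $y$. Consequently the first term true at $y'$ is true at $y$, and all earlier terms are false at $y$. If no term is true at $y'$, then none is true at $y$. Thus $g(y)=g(y')$, which proves the claim.

Every other $K$-curve meets $S$ in fewer than $K$ points, so it has a zero outside $S$. On $Q$, the output must therefore be the conjunction of the $q$ coordinates in $S$. For $q\ge K$, this contradicts the claim.
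\end{proof}

\subsection{Hereditary classes}\label{sub:her}

To apply Theorem~\ref{thm:circ}, we need definable grids in models of polynomial size.

The \emph{star $r$-crossing} of order $n$ has roots $a_1,\dots,a_n,b_1,\dots,b_n$ and disjoint $r$-vertex paths $\pi_{ij}$. The start of $\pi_{ij}$ is adjacent to $a_i$ and its end to $b_j$. The \emph{clique $r$-crossing} also makes the neighbourhood of each root a clique. In the \emph{half-graph $r$-crossing}, the start of $\pi_{ij}$ is instead adjacent to all $a_{i'}$ with $i'\le i$, and its end to all $b_{j'}$ with $j'\le j$.

Each crossing has $r+2$ \emph{layers}: the two sets of roots and the $r$ positions on the paths. A \emph{flip} complements adjacency between, or within, some of the layers. Finally, the \emph{comparability grid} of order $n$ joins the distinct comparable pairs of $[n]^2$ under the product order.

\begin{Fact}[{Dreier, M\"ahlmann and Toru\'nczyk \cite[Theorem 1.6]{DMT}}]\label{fact:DMT}
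If a class of finite simple graphs is not monadically dependent, then there is $r\ge1$ such that, for every $n$, some member has as an induced subgraph a flipped star, clique or half-graph $r$-crossing of order $n$, or the comparability grid of order $n$.
\end{Fact}

\begin{proof}[Proof of Theorem~\ref{thm:main} (3)]
Let the relation names be $R_1,\dots,R_m$. For $M\in\cC$, form a simple graph $\widehat M$ on $M\times\{0,\dots,2m\}$. Join $(u,0)$ to $(u,i)$ for all $i>0$, and join $(u,2j-1)$ to $(v,2j)$ whenever $R_j(u,v)$ holds. With the second coordinates coloured, $M$ is uniformly definable in $\widehat M$. So the class of all $\widehat M$ is not monadically dependent. By Fact~\ref{fact:DMT} and the pigeonhole principle, one type of pattern, with one fixed flip, occurs in it in every order.

With finitely many colours, this pattern uniformly defines an $n\times n$ array of \emph{cells}, with the relations ``same row'' and ``same column''.
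\begin{itemize}
\item For a crossing, colour the layers and undo the flip. The cells are the starts of the paths. Two cells share a row iff they have the same neighbours among the $a_i$. They share a column iff the ends of their paths, reached through consecutive layers, have the same neighbours among the $b_j$.
\item For the comparability grid, take order $n+1$ and colour the first row and the first column. The cells are the remaining vertices. Their neighbourhoods in these two sets determine their columns and rows.
\end{itemize}

Take $n=q^2$, and index rows and columns by $\FF_q^2$. Colour the diagonal, identifying it with $\FF_q^2$. Any binary relation on $\FF_q^2$ is now defined by a colour on the cells. Use four colours for the maps that send $(u,v)$ to
\[
(u,0),\qquad(v,0),\qquad(u+v,0),\qquad(uv,0),
\]
and one more colour for a variable subset $X$ of the diagonal. For $K=4k+1$, a single first-order sentence then says that $X$ contains a $K$-curve.

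Since $\cC$ is hereditary, we may restrict $M$ to the first coordinates of the vertices of the pattern. Then $|M|=O(q^4)$. Our sentence about a coloured induced subgraph of $\widehat M$ translates into a sentence $\varphi$ about a colouring of $M$, using separate colours for each second coordinate. The sentence $\varphi$ does not depend on $q$, and each bit of $X$ is the truth value of one colour atom.

Suppose that $\varphi$ is equivalent to $\psi\in\cG_k$ over the coloured members of $\cC$. Fix $M$ and all colour atoms other than the bits of $X$. Introduce a gate for $\psi$, and a gate for each subformula $\chi$ that is negated in $\psi$ and each assignment to the free variables of $\chi$. Each of these formulas is a finite disjunction of existentially quantified conjunctions of atoms and smaller negated formulas. So we obtain a DNF circuit whose width and depth depend only on $\psi$. It has $O(|M|^k)=O(q^{K-1})$ gates, contradicting Theorem~\ref{thm:circ} for large $q$.
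\end{proof}

\begin{Cor}\label{cor:mono}
Consider a class of finite simple graphs closed under subgraphs. With colours allowed, the following assertions about it are equivalent.
\begin{enumerate}
\item It is nowhere dense.
\item Every first-order formula is equivalent over it to a formula of $\cG_2$.
\item For some $k$, every first-order formula is equivalent over it to a formula of $\cG_k$.
\end{enumerate}
\end{Cor}
\begin{proof}
For such classes, nowhere denseness, monadic stability and monadic dependence coincide~\cite{AA}. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{Cor}\label{cor:order}
No $\cG_k$ expresses all first-order sentences over finite, coloured, linearly ordered simple graphs, even with arbitrary built-in relations.
\end{Cor}
\begin{proof}
The finite ordered simple graphs form a hereditary class that is not monadically dependent. Built-in relations only add constants to the circuits in the proof above.
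\end{proof}

\section{Hypotheses}\label{sec:hyp}

Expressive completeness lets the calculus of~\cite{VV} handle arbitrary first-order statements under suitable hypotheses.

For a set $\Gamma$ of basic slices, let $\mathrm{Mod}(\Gamma)$ be the class of models in which every slice of $\Gamma$ has empty extension. By~\cite[Theorem 5.1]{VV}, a basic graph has empty extension throughout $\mathrm{Mod}(\Gamma)$ iff it derives a zero graph by the expansion rule and the rule for the hypotheses $\Gamma$.

\begin{Exmpl}\label{ex:planar}
Fix finitely many relation names. Let $\Gamma$ contain a slice for each subdivision of $K_5$ or $K_{3,3}$ and each way of orienting and naming its edges, with arcs saying that its nodes are distinct. Then $\mathrm{Mod}(\Gamma)$ consists of the models all of whose finite submodels are planar. This class is monadically stable.
\end{Exmpl}

\begin{Cor}[Equipollence]\label{cor:equi}
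Let $\Gamma$ be a recursively enumerable set of basic slices over finitely many relation names, with $\mathrm{Mod}(\Gamma)$ monadically stable. From each first-order formula $\varphi(x,y)$ in these names, one can compute a basic graph $\mathsf G_\varphi$ that defines the same relation in every member of $\mathrm{Mod}(\Gamma)$. Moreover, $\varphi$ is valid in $\mathrm{Mod}(\Gamma)$ iff $\mathsf G_{\neg\varphi}$ derives a zero graph under the hypotheses $\Gamma$.
\end{Cor}
\begin{proof}
The graph exists by Theorem~\ref{thm:main} and Lemma~\ref{lem:graphs}. As $\mathrm{Mod}(\Gamma)$ has a recursively enumerable first-order axiomatization, we can find it by searching for a proof of equivalence. The last assertion follows from the completeness theorem just quoted.
\end{proof}

\section{Conclusion}\label{sec:concl}

We close by comparing these results with earlier work and noting their limits.

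The operations defined by slices go back to J\'onsson's $Q$-operations~\cite{Jo}; see~\cite{NA} for their place among the first-order operations. Restricting the number of free variables under negation is also the idea behind the unary negation fragment~\cite{tCS}. Tarski and Givant~\cite{TG} obtain equipollence of relational terms with first-order logic from pairing functions. Corollary~\ref{cor:equi} obtains it for graphs in the opposite situation, where pairing cannot be defined even with colours.

Classical expressive completeness theorems, such as the three-variable property of linear orders~\cite{Ka,IK}, bound the number of variables. No such bound is possible in our setting, already for sets without relations. Quantifier elimination on classes of bounded expansion~\cite{DKT} adds functions and colours, whereas parts (1) and (2) of Theorem~\ref{thm:main} add nothing to the models. Model completeness after naming constants is known for trivial strongly minimal theories~\cite{GHLLM}. First-order model checking on monadically dependent classes of simple graphs has recently been shown to be fixed-parameter tractable~\cite{DMT2}. Our results concern definability and do not use that theorem.

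Section~\ref{sec:compl} rests on the work of Baldwin and Shelah and of Braunfeld and Laskowski. Lemma~\ref{lem:twobased} is in the spirit of the study of trivial forking in~\cite{Go}. Lemma~\ref{lem:gap} is a form of Simon's dichotomy between distal and totally indiscernible sequences in dp-minimal theories~\cite{Si}. The use of supports was suggested by the theory of Jordan sets~\cite{AM}, and indiscernible sequences in monadically dependent structures were also analysed in~\cite{Bl}.

A formula with $k$ variables translates into $\cG_k$. So Corollary~\ref{cor:order} strengthens, for coloured ordered simple graphs, Rossman's theorem that the variable hierarchy does not collapse on finite ordered structures~\cite{Ro}. The plan of controlling all gates on a randomly placed set of coordinates comes from Rossman and Amano~\cite{Ro,Am}, and curves are the designs of Nisan and Wigderson~\cite{NW}. See~\cite{Ch} for recent constant-depth bounds of a related kind. In Theorem~\ref{thm:circ} the terms are not counted, and this is what the application requires.

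Three questions remain open. First, the least constant in part (2) of Theorem~\ref{thm:main} lies between $3$ and $6$; our lower bound of $3$ uses infinite models. Second, we do not know whether the colours in part (3) can be omitted. Third, our translation is obtained by compactness, and we have no explicit bound on the size of the resulting graphs.

\end{document}
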